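# Characterizing Likelihood Orderings of Community Structures with Weaker Axioms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Čopič, Jackson and Kirman characterized the likelihood ordering of community structures, for two known link probabilities, by monotonicity, independence, neutrality and scaling. For real-weighted networks on at least three nodes, we show that neutrality is needed for exactly one pair of partitions, and that continuity can replace scaling. On at least four nodes, with neither neutrality nor scaling, every monotone, independent, continuous and responsive ordering is the likelihood ordering of a model with independent dyads, except possibly on that same pair. Using variable node sets and invariance under merging nodes, we also characterize maximum likelihood, with and without penalties, when a separate link probability is estimated for each pair of communities.

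## 1 Introduction

A method for finding communities in a network usually ranks the partitions of the nodes. An axiomatic characterization tells us what we commit to by using one ranking rather than another. Čopič, Jackson and Kirman (2005, 2009), henceforth CJK, gave such a characterization for maximum likelihood.¹ In their model, links form with probability $p_{in}$ inside communities and $p_{out}$ across them. They show that the resulting orderings are exactly those satisfying monotonicity, independence, neutrality and scaling.

This leaves two questions. Neutrality and scaling come close to assuming a linear score, so one would like to know what the other axioms deliver without them. Also, the theorem takes the probabilities as given. In applications they are estimated, and CJK point out that they may vary across communities.

We prove three main results, all for networks with real weights and capacities.

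1. On at least three nodes, the CJK conclusion holds if neutrality is imposed only on the comparison between the one-community partition and the all-singletons partition. Continuity can replace scaling. Imposing neutrality on every other comparison does not suffice (Theorem 1 and Proposition 1).

2. On at least four nodes, drop neutrality and scaling, and assume continuity and responsiveness, which says that enough evidence can overturn a comparison. Monotonicity and independence then force a likelihood ordering for a model with independent dyads, on every comparison except the one just mentioned. The exception cannot be removed (Theorem 2 and Proposition 1).

3. Let the node set vary. CJK's consolidation property, continuity, a weakening of independence and a refinement axiom characterize penalized maximum likelihood with one estimated probability for each ordered pair of communities. Among nontrivial orderings, a symmetry axiom then singles out unpenalized maximum likelihood (Theorem 3).

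The idea behind the second result is simple. A pair of nodes that two partitions treat alike does not affect their comparison, but its data can be tuned so that a third partition ties with one of them. Transitivity then lets this spare pair measure the evidence carried by the others. The two extreme partitions are the only ones that leave no spare pair.

CJK is the closest work. Other axiomatic studies of graph clustering examine which properties particular scores satisfy, or which properties are compatible (van Laarhoven and Marchiori (2014); Browet, Hendrickx and Sarlette (2016), where the extreme partitions also play a special role). Gilboa and Schmeidler (2003, 2010) derive likelihood rankings of abstract theories from an axiom on combining databases, which we do not assume. Frankel and Volij (2011) characterize mutual information ordinally as a segregation index, and our refinement axiom resembles their school division property. Their order compares different data sets, whereas ours only compares partitions of one data set. Jiao, Courtade, Venkat and Weissman (2015) give a cardinal characterization of logarithmic loss, using a classical functional equation that we also use. Building an ordered group and applying Hölder's theorem is a standard technique (Krantz, Luce, Suppes and Tversky (1971); see also Debreu (1960) on additivity, and Pivato (2013) on ordered groups in voting).

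Sections 2 and 3 define the orderings. Section 4 treats a fixed node set, and Section 5 variable node sets. Proofs are in the appendix.

¹ We refer to the axioms as stated in the draft of October 16, 2005.

## 2 Definitions

### 2.1 Networks and Capacities

Let $N$ be a finite nonempty set of positive integers, and $n=|N|$. Each ordered pair $ij$, including $i=j$, has a real capacity $s_{ij}$ and a link weight $g_{ij}\in[0,s_{ij}]$. We record present and missing links as
$$x_{ij}=(g_{ij},\,s_{ij}-g_{ij})\in C:=\mathbb R_+^2,$$
and call $x\in C^{N\times N}$ the *data*. The *density* of $(a,b)\ne0$ is $a/(a+b)$.

A *dyad* is a two-element subset of $N$, and $E$ is the set of dyads. For $e=\{i,j\}$ with $i<j$, put
$$x_e=(x_{ij},x_{ji})\in X:=C^2,\qquad (a_e,b_e)=x_{ij}+x_{ji}.$$
We call $x_e$ *full* if $a_e>0=b_e$, and *empty* if $b_e>0=a_e$.

### 2.2 Community Structures

A community structure is a partition $\pi$ of $N$. Let $In(\pi)$ be the set of dyads contained in a community. We write $\pi_t$ for the partition with one community, $\pi_d$ for the partition into singletons, and $\pi_e$ for the partition with $In(\pi_e)=\{e\}$. For communities $c$ and $d$, possibly equal, let $x(c,d)=\sum_{i\in c,\,j\in d}x_{ij}$.

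### 2.3 Orderings

An *ordering on $N$* assigns to each $x$ a weak order $\succeq_x$ on the partitions of $N$. Let $[\pi:\pi']_x$ be $1$, $0$ or $-1$ according as $\pi$ is ranked above, equal to, or below $\pi'$. A score $V$, depending on $x$, *represents* the ordering if $[\pi:\pi']_x=\operatorname{sgn}(V(\pi)-V(\pi'))$ always.

An *ordering on all node sets* specifies an ordering on every $N$. It is *nontrivial* if some comparison is strict.

## 3 The Likelihood Methods

### 3.1 Two Known Probabilities

Let $1>p_{in}>p_{out}>0$. Up to a positive factor and a term not involving $\pi$, the CJK log-likelihood is
$$\sum_{e\in In(\pi)}(a_e-\rho b_e),\qquad \rho=\frac{\log\big((1-p_{out})/(1-p_{in})\big)}{\log(p_{in}/p_{out})}.\tag{1}$$
We call the ordering it represents *binomial*. Every $\rho>0$ occurs: solve $2p_{out}+2^{-\rho}(1-p_{out})=1$ and take $p_{in}=2p_{out}$.

### 3.2 Independent Dyads

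A *dyadic likelihood ordering* is one represented by
$$U(\pi)=\sum_{e\in In(\pi)}u_e(x_e),\tag{2}$$
where each $u_e:X\to\mathbb R$ is continuous, zero at $0$, positive on full data and negative on empty data. It is *unbounded* if every $u_e$ is onto $\mathbb R$.

To justify the name, fix the capacities of $e$, not both zero. By mixing any law on the feasible link weights with a point mass at the full or the empty outcome, we obtain a law $Q_e$ with $\int \exp(u_e)\,dQ_e=1$. Draw the dyads independently, from $Q_e$ across communities and from $\exp(u_e)Q_e$ inside them. Then $U(\pi)$ is the log-likelihood ratio of $\pi$ against $\pi_d$. Such models allow heterogeneous nodes, overdispersion, and dependence between the two directions of a dyad.

### 3.3 Estimated Probabilities

Now give each ordered pair of communities its own probability, fitted to the data. A *block score* is
$$V(\pi)=\sum_{c\in\pi}\Phi_{in}(x(c,c))+\sum_{c,d\in\pi,\ c\ne d}\Phi_{out}(x(c,d)),\tag{3}$$
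where $\Phi_{in},\Phi_{out}:C\to\mathbb R$ are continuous, vanish at $0$, and do not depend on $N$. A *penalized likelihood ordering* is represented by (3) with
$$\Phi_\tau(a,b)=\sup_{0<p<1}\big[a\log p+b\log(1-p)-(a+b)\kappa_\tau(p)\big],\qquad \tau\in\{in,out\}.\tag{4}$$
Here $\kappa_\tau:(0,1)\to[0,\infty]$ is a penalty per unit of capacity, not identically infinite, and $0\cdot\infty=0$.

Penalties with values in $\{0,\infty\}$ confine the probabilities to given sets. The singletons $\{p_{in}\}$ and $\{p_{out}\}$ give the CJK ordering. Zero penalties give the *profile likelihood ordering* of the stochastic block model (see Bickel and Chen (2009)), for which both functions equal
$$\Lambda(a,b)=a\log a+b\log b-(a+b)\log(a+b),\qquad 0\log0=0.$$
This ordering weakly favors finer partitions, so in practice it is used with a fixed number of communities.

## 4 Axioms on a Fixed Set of Nodes

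The first two axioms come from CJK. Monotonicity fixes the direction in which evidence points.²

**Axiom 1 (Monotonicity).** (a) At $x=0$ all partitions are indifferent. (b) If $x$ vanishes outside one dyad $e\in In(\pi)\setminus In(\pi')$, then $\pi\succ_x\pi'$ when $x_e$ is full, and $\pi'\succ_x\pi$ when $x_e$ is empty.

Independence discards the pairs about which two partitions agree.

**Axiom 2 (Independence).** $[\pi:\pi']_x$ depends on $x$ only through the $x_e$ with $e\in In(\pi)\,\triangle\,In(\pi')$.

We state neutrality for one comparison at a time. Given independence, CJK's axiom amounts to imposing it on all comparisons.³

**Axiom 3 (Neutrality for $\{\pi,\pi'\}$).** $[\pi:\pi']_x$ depends on $x$ only through
$$\sum_{e\in In(\pi)}(a_e,b_e)-\sum_{e\in In(\pi')}(a_e,b_e).$$

CJK's *scaling* axiom requires a constant $\gamma>0$ such that adding $t$ to any $g_{ij}$ and $\gamma t$ to $s_{ij}$ leaves the ordering unchanged, whenever the data remain feasible. The next two axioms, by contrast, involve no arithmetic on the data.

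**Axiom 4 (Continuity).** Every set $\{x:\pi\succeq_x\pi'\}$ is closed.

**Axiom 5 (Responsiveness).** If $e\in In(\pi)\,\triangle\,In(\pi')$, then from any $x$ either strict ranking of $\pi$ and $\pi'$ can be reached by changing $x_e$ alone.

² CJK require (b) only when one direction of the dyad has zero capacity. Their version suffices for Theorem 1 and Corollary 2. Ours is used only for the signs of the $u_e$ in Theorem 2 and Corollary 1.

³ Their axiom is phrased in terms of transfers of links and of capacity. As in their proof, we allow the two to be transferred together.

### 4.1 Two Characterizations

**Theorem 1.** *Let $n\ge3$. An ordering on $N$ is binomial if and only if it satisfies monotonicity, independence, continuity, and neutrality for the single pair $\{\pi_t,\pi_d\}$. The same holds with scaling in place of continuity.*

The second statement contains the CJK theorem for $n\geq3$. The next theorem removes the remaining instance of neutrality.

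**Theorem 2.** *Let $n\ge4$. If an ordering on $N$ satisfies monotonicity, independence, continuity and responsiveness, then it agrees with an unbounded dyadic likelihood ordering on every pair of partitions other than $\{\pi_t,\pi_d\}$. It agrees on that pair too whenever some $x_e=0$. The functions $u_e$ are unique up to a common positive factor. Conversely, every unbounded dyadic likelihood ordering satisfies the four axioms.*

One additional node turns this into an exact characterization.

**Corollary 1.** *Let $n\ge3$. An ordering on $N$ is an unbounded dyadic likelihood ordering if and only if it is obtained from an ordering on $n+1$ nodes satisfying the axioms of Theorem 2, by giving the extra node zero capacities and a community of its own.*

The special role of $\{\pi_t,\pi_d\}$ cannot be avoided in either theorem.

**Proposition 1.** *For each $n\ge3$, some ordering satisfies monotonicity, independence, continuity, responsiveness, scaling, and neutrality for every pair other than $\{\pi_t,\pi_d\}$, but is not binomial. For $n\ge4$ it is not a dyadic likelihood ordering either.*

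## 5 Consolidation and Estimation

Estimation conflicts with independence, because a pair that two partitions treat alike can still affect their fitted probabilities. We therefore weaken independence, and we work with orderings on all node sets.

Given $x$ and $\pi$, the *block* of communities $(c,d)$ is the set of pairs $ij\in c\times d$ with $x_{ij}\ne0$. Its *type* is $in$ if $c=d$ and $out$ otherwise, and its *total* is $x(c,d)$. We ignore blocks with no pairs. Two partitions *share* a block if the same set of pairs is a block of the same type in both.

**Axiom 6 (Block Independence).** At $x=0$ all partitions are indifferent. Setting the data in a block shared by $\pi$ and $\pi'$ to zero does not change their comparison.

This follows from Axioms 1(a) and 2. The next axiom is due to CJK, who observe that their ordering satisfies it but do not use it in their characterization. To *merge $i$ into $j$*, add the row and column of $i$ to those of $j$, so that $x_{jj}$ becomes $x_{ii}+x_{ij}+x_{ji}+x_{jj}$. Then delete $i$ from the data and from the partitions.

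**Axiom 7 (Consolidation).** If $i\neq j$ lie in one community under both $\pi$ and $\pi'$, merging $i$ into $j$ does not change the comparison of $\pi$ and $\pi'$.

Say that $\pi'$ arises from $\pi$ by a *cut with totals $y,z$* if one block of $\pi$ is divided into two blocks of $\pi'$ with these totals, and all other blocks are shared. The cut *preserves type* if both pieces have the type of the original block. A finer description of the same data should fit no worse.

**Axiom 8 (Refinement).** If $\pi'$ arises from $\pi$ by a type-preserving cut, then $\pi'\succeq_x\pi$, with indifference if the two pieces have equal density.

A cut can be read as predicting links in its first piece and none in its second. With totals $(a,b)$ and $(a',b')$, it makes $b$ errors of one kind and $a'$ of the other. The last axiom lets these numbers be exchanged. It applies whatever the types, so it also rules out any presumption that communities are denser inside.

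**Axiom 9 (Symmetry).** If, at the same $x$, $\pi'$ arises from $\pi$ by a cut with totals $(a,b),(a',b')$, and $\pi''$ arises from $\pi$ by a cut with totals $(a,a'),(b,b')$, then $\pi'\sim_x\pi''$.

**Theorem 3.** *Consider an ordering on all node sets.*

*(i) It satisfies block independence, consolidation, continuity and refinement if and only if it is a penalized likelihood ordering.*

*(ii) It is nontrivial and satisfies these four axioms and symmetry if and only if it is the profile likelihood ordering.*

We deduce this from a more general result.

**Theorem 4.** *An ordering on all node sets satisfies block independence, consolidation and continuity if and only if it is represented by a block score.*

Restoring independence gives the CJK conclusion with neither neutrality nor scaling.

**Corollary 2.** *An ordering on all node sets satisfies monotonicity, independence, consolidation and continuity if and only if it is binomial, with the same probabilities for every $N$.*

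## 6 Concluding Remarks

Several questions remain. First, Theorem 3 estimates one probability per block. It does not cover the method that estimates a single common $p_{in}$ and a single common $p_{out}$, where the data in a shared block influence the estimates used elsewhere.

Second, our proofs use the connectedness of the data space. Integer-valued data would call for other regularity conditions.

Third, Proposition 1 settles where neutrality is needed, but we have not shown that each of our lists of axioms is logically independent.

## 8 Appendix

We use two published results.

- **Hölder's theorem** (see [11]). Every Archimedean linearly ordered abelian group is isomorphic, as an ordered group, to a subgroup of $\mathbb R$.
- **The fundamental equation of information** (see [1, Chapter 3]). Let $h:[0,1]\to\mathbb R$ be continuous with $h(0)=h(1)=0$. Suppose that, for $r,t\in[0,1)$ with $r+t\le1$,
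$$h(r)+(1-r)\,h\Big(\frac t{1-r}\Big)=h(t)+(1-t)\,h\Big(\frac r{1-t}\Big).\tag{5}$$
Then $h$ is a constant multiple of $t\log t+(1-t)\log(1-t)$.

We begin with two lemmas. Write $\varepsilon(x)=[\pi_t:\pi_d]_x$. For $D\subseteq E$, let $x|D$ be $x$ with all entries outside the dyads of $D$ set to zero.

**Lemma 1.** *Assume Axioms 1(a) and 2.*

*(i) If $x_e=0$ for all $e\in In(\pi)\triangle In(\pi')$, then $\pi\sim_x\pi'$.*

*(ii) If $In(\pi')\subseteq In(\pi)$ and $D=In(\pi)\setminus In(\pi')$, then $[\pi:\pi']_x=\varepsilon(x|D)$.*

*(iii) Let $u_e:X\to\mathbb R$ be onto with $u_e(0)=0$. If $\varepsilon(x)=\operatorname{sgn}\sum_e u_e(x_e)$ whenever some $x_e=0$, then (2) represents all comparisons other than $\{\pi_t,\pi_d\}$.*

**Proof.** For (i), independence lets us replace $x$ by $0$. For (ii), it lets us replace $x$ by $x|D$, where (i) gives $\pi\sim\pi_t$ and $\pi'\sim\pi_d$.

For (iii), part (ii) settles every comparison involving exactly one of $\pi_t,\pi_d$. Let $\pi,\pi'\notin\{\pi_t,\pi_d\}$. They treat some dyad $e$ alike. Otherwise $In(\pi')$ would consist of the dyads separated by $\pi$, and these form a connected graph on $N$, forcing $\pi'=\pi_t$.

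Let $\sigma=\pi_d$ if $e\in In(\pi)$, and $\sigma=\pi_t$ otherwise. Since $u_e$ is onto, we can change $x_e$ so that $U(\sigma)=U(\pi')$. This affects neither $[\pi:\pi']$ nor $U(\pi)-U(\pi')$. Now $\sigma\sim\pi'$, so $[\pi:\pi']=[\pi:\sigma]=\operatorname{sgn}(U(\pi)-U(\pi'))$. ∎

**Lemma 2.** *Let $\Gamma\neq\{0\}$ be a linearly ordered abelian group generated by the values of a family of maps $f$ from connected spaces to $\Gamma$. Suppose each $f$ attains $0$, and all sets $\{f\ge\gamma\}$ and $\{f\le\gamma\}$ are closed. Then $\Gamma\cong\mathbb R$ as an ordered group, and the maps are continuous.*

**Proof.** Preimages of open intervals are open. For $\gamma>0$, consider the subgroup $H=\{\delta:|\delta|\le m\gamma\text{ for some }m\in\mathbb N\}$. Each coset of $H$ is a union of open intervals, so by connectedness every $f$ takes its values in $H$. Hence $H=\Gamma$. Thus $\Gamma$ is Archimedean, and we may take $\Gamma\subseteq\mathbb R$.

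If $\Gamma$ were cyclic, its points would be open intervals and every $f$ would vanish. So $\Gamma$ is dense. For real $t$, the sets $\{f\ge t\}$ and $\{f\le t\}$ are then intersections of closed sets, so $f$ is continuous. Some $f$ is nonconstant. Hence $\Gamma$ contains an interval and equals $\mathbb R$. ∎

**Proof of Theorem 1.** Formula (1) satisfies all the axioms, with $\gamma=1+1/\rho$ in scaling.

Conversely, neutrality gives $\varepsilon(x)=\eta\big(\sum_e(a_e,b_e)\big)$ for some function $\eta$ on $C$. By monotonicity, $\eta(0)=0$, $\eta(a,0)=1$ and $\eta(0,b)=-1$ for $a,b>0$. Put $y\in C$ on one direction of a dyad $e$, put $z\in C$ on one direction of another dyad, and put zero elsewhere. By Lemma 1(ii),
$$[\pi_e:\pi_d]=\eta(y),\qquad[\pi_t:\pi_e]=\eta(z),\qquad[\pi_t:\pi_d]=\eta(y+z).$$
By transitivity,
$$\eta(y+z)=\eta(z)\quad\text{whenever }\eta(y)\in\{0,\eta(z)\}.\tag{6}$$

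We claim that $\eta$ vanishes on the ray through $(\rho,1)$ for some $\rho>0$. Under continuity, $\eta$ vanishes at an interior point of the segment from $(1,0)$ to $(0,1)$. By (6), $\eta(my)=\eta(y)$ for positive integers $m$. So $\eta$ vanishes at all positive rational multiples of that point, and by continuity on its ray. Under scaling, $\gamma\le1$ would give $\eta(0,1-\gamma)=\eta(1,0)$, which is false. So $\gamma>1$, and $\eta$ vanishes on the ray through $(1,\gamma-1)$.

If $a>\rho b$, then $(a,b)$ is a point of the ray plus $(a',0)$ with $a'>0$. If $a<\rho b$, it is a point of the ray plus $(0,b')$ with $b'>0$. By (6), $\eta(a,b)=\operatorname{sgn}(a-\rho b)$. Lemma 1(iii) gives the remaining comparisons. ∎

**Proof of Theorem 2.** The converse is immediate from (2). Assume the axioms. Since $X$ is connected, continuity and responsiveness give *solvability*: if two partitions treat $e$ differently, we can make them indifferent by changing $x_e$ alone. Note that $|E|\ge6$.

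*Step 1: a common scale.* An *item* is a pair $(e,y)\in E\times X$. For $e\ne f$, define $[(e,y):(f,z)]=[\pi_e:\pi_f]_x$, where $x_e=y$ and $x_f=z$. Items on distinct dyads are weakly ordered, because they can be placed in a single $x$. A *copy* of an item is an item on another dyad that ties with it. By solvability, copies exist on every other dyad.

For items $A,B$ on the same dyad, take copies $A',B'$ on two distinct other dyads. Transitivity gives
$$[A:B']=[A':B']=[A':B].$$
The first expression does not involve $A'$, and the last does not involve $B'$. We can pass between any two choices of $(A',B')$ by changing one copy at a time, so the value does not depend on the choice. Define $[A:B]$ to be this value.

In all cases, replacing one of two items by a copy on a dyad used by neither preserves their comparison. Any three items can be moved in this way to distinct dyads. We therefore have a weak order on all items.

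Let $\Gamma$ be the linearly ordered set of indifference classes, and let $u_e(y)$ be the class of $(e,y)$. Each $u_e$ is onto. Representing $\gamma\in\Gamma$ on a dyad other than $e$ shows that $\{u_e\ge\gamma\}$ and $\{u_e\le\gamma\}$ are closed. By Lemma 1, all items $(e,0)$ lie in one class, written $0$, and $\varepsilon(x|\{e\})=\operatorname{sgn}u_e(x_e)$.

*Step 2: substitution.* Let $D_1,D_2,\{e\}$ be disjoint sets of dyads, with $D_1=In(\sigma)$ for some partition $\sigma$. We claim that
$$\sigma\sim_x\pi_e\quad\Longrightarrow\quad\varepsilon(x|D_1\cup D_2)=\varepsilon(x|D_2\cup\{e\}).\tag{7}$$
By independence we may assume that $x$ vanishes outside the three sets. By Lemma 1(ii), the two sides are then $[\pi_t:\pi_e]$ and $[\pi_t:\sigma]$, which are equal.

Taking $D_1$ to be a single dyad shows that $\varepsilon(x|D)$ is unchanged when one item is replaced by a copy on a dyad outside $D$. If $D\ne E$, such moves can change the set of occupied dyads, exchange two values (in three moves), and change the representative of a value (in two moves). So $\varepsilon(x|D)$ depends only on the multiset of values $u_e(x_e)$, $e\in D$. Write it as $\varepsilon(\gamma_1,\dots,\gamma_k)$, for $k\le|E|-1$. This function is symmetric, ignores zeros, and satisfies $\varepsilon(\gamma)=\operatorname{sgn}\gamma$.

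*Step 3: addition.* For $\gamma\in\Gamma$, solvability gives $\gamma^*$ with $\varepsilon(\gamma,\gamma^*)=0$. Put the values $\gamma,\delta,\gamma^*$ on dyads $e,f,h$, and zero elsewhere. Then $\pi_t\sim\pi_f$, so $\varepsilon(\delta,\gamma^*)=[\pi_t:\pi_e]=[\pi_f:\pi_e]$. That is,
$$\varepsilon(\delta,\gamma^*)=1,\ 0,\ -1\quad\text{according as}\quad\delta>\gamma,\ \delta=\gamma,\ \delta<\gamma.\tag{8}$$
In particular, the function $\varepsilon(\gamma,\cdot)$ determines $\gamma$.

Given $\alpha,\beta\in\Gamma$, put them on two dyads with no common node, which is possible since $n\ge4$. These two dyads form $In(\sigma)$ for a partition $\sigma$. On a third dyad $e$, choose $x_e$ so that $\sigma\sim\pi_e$, and call its value $\alpha+\beta$. By (7),
$$\varepsilon(\alpha,\beta,\delta_1,\dots,\delta_k)=\varepsilon(\alpha+\beta,\delta_1,\dots,\delta_k),\qquad0\le k\le|E|-3.\tag{9}$$

The case $k=1$ shows that the sum is well defined and commutative, with identity $0$. The cases $k=1,2$ give $\varepsilon((\alpha+\beta)+\gamma,\delta)=\varepsilon(\alpha,\beta,\gamma,\delta)$. The right side is symmetric in $\alpha,\beta,\gamma$, so addition is associative. The case $k=0$ gives $\gamma+\gamma^*=0$. With (8), it also shows that $\delta\ge\gamma$ if and only if $\delta-\gamma\ge0$. Thus $\Gamma$ is a linearly ordered abelian group. Iterating (9) gives $\varepsilon(\gamma_1,\dots,\gamma_k)=\operatorname{sgn}\sum_i\gamma_i$ for $k\le|E|-1$.

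*Step 4: conclusion.* Monotonicity gives the required signs of the $u_e$, so $\Gamma\ne\{0\}$. Lemma 2 identifies $\Gamma$ with $\mathbb R$ and makes the $u_e$ continuous. Step 3 and Lemma 1(iii) give the representation.

Suppose the functions $u'_e$ give another. The comparisons of $\pi_e$ with $\pi_f$ show that $u'_e=\psi\circ u_e$ for one strictly increasing $\psi$ with $\psi(0)=0$. Data with three values $\alpha,\beta,-\alpha-\beta$, and zero elsewhere, give $\psi(\alpha)+\psi(\beta)+\psi(-\alpha-\beta)=0$. So $\psi$ is additive and increasing, hence linear. ∎

**Proof of Corollary 1.** Apply Theorem 2 on the $n+1$ nodes. A partition isolating the extra node is never $\pi_t$, so the exception does not arise. Conversely, extend (2) by using $u_e=a_e-b_e$ on the new dyads. ∎

**Proof of Proposition 1.** Take (2) with $u_e=a_e-b_e$. Rank partitions by the continuous score $W$, where $W(\pi)=U(\pi)$ for $\pi\ne\pi_t$, and
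$$W(\pi_t)=U(\pi_t)+\tfrac12\min_{\pi\ne\pi_t,\pi_d}|U(\pi)-U(\pi_t)|.$$
The added term is too small to change any comparison other than $\{\pi_t,\pi_d\}$. If some $x_f=0$, then $U(\pi_f)=U(\pi_d)$, so that comparison is unchanged too. This gives monotonicity and the stated neutrality.

Since $W$ depends only on the values $u_e(x_e)$, scaling holds. So does independence, because $\pi_t$ and $\pi_d$ disagree on every dyad. For $f\ne e$, the added term is at most $\frac12|u_f(x_f)-U(\pi_t)|$. Hence $W(\pi_t)\to\pm\infty$ as $u_e(x_e)\to\pm\infty$, which gives responsiveness.

Now give one dyad the value $1-|E|$ and all others the value $1$. Then $U(\pi_t)=U(\pi_d)=0$, and $U(\pi)\ne0$ for every other $\pi$. So $\pi_t\succ\pi_d$. A binomial representation would need $\rho=1$, by the comparisons of $\pi_e$ with $\pi_d$. For $n\ge4$, a dyadic representation would be a multiple of $U$, by Step 4 above. Either would give $\pi_t\sim\pi_d$. ∎

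We prove Theorem 4 next, since Theorem 3 rests on it.

**Proof of Theorem 4.** A block score is continuous, merging preserves block totals, and a shared block contributes equally to both scores. So the axioms are necessary. Now assume them.

*Step 1: reduction to lists.* Call a node *idle* if its row and column vanish. We record three facts.

- Partitions that share all their blocks are indifferent: erase the blocks one at a time.
- An idle node can be deleted if another node $j$ remains. By the first fact we may move it to $j$'s community in both partitions, and then merge it into $j$.
- Nodes can be renamed. Add a new idle node $j$ to $i$'s community in both partitions, and merge $i$ into $j$.

A *list* is a sequence $y_1,\dots,y_m$ in $C\setminus\{0\}$ with $m\geq1$. Its network has a separate tail node and head node for each entry, with $y_k$ on the $k$th tail–head pair and zero elsewhere. A *grouping* is a partition of the entries, with a type for each group. Every grouping is the block structure of some partition. For a group of type $in$, use one community containing its tails and heads. For a group of type $out$, use one community for its tails and another for its heads.

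By the three facts, each list carries a weak order on its groupings, invariant under reindexing. Moreover:

(a) Splitting an entry into two that sum to it, kept together in both groupings, preserves their comparison. This is consolidation.

(b) A group common to both groupings, with the same type, can be deleted if some entry remains. This is block independence.

Every comparison at $x\ne0$ equals the comparison of the corresponding groupings of the nonzero entries of $x$. To see this, move each entry to a new tail and head, placed in the communities of its original endpoints. Merging the new nodes back recovers $x$. The original nodes are now idle and can be deleted.

*Step 2: only block totals matter.* Let $F$ be the free abelian group on symbols $\langle y\rangle_\tau$, for $y\in C\setminus\{0\}$ and $\tau\in\{in,out\}$, and set $\langle0\rangle_\tau=0$. The *profile* of a grouping is the sum over its groups of $\langle\text{total}\rangle_{\text{type}}$. The profile of a partition is defined in the same way from its blocks.

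We claim that two groupings of one list with equal profiles are indifferent. Write them as maps $\alpha,\beta$ from entries to labels, so that each label has the same type and total under both. By (a), assume every entry has the form $(a,0)$ or $(0,b)$. View entry $k$ as an arc from $\alpha(k)$ to $\beta(k)$, weighted by its nonzero coordinate.

The arcs of each form are a circulation, since inflow equals outflow at each label. Decompose both circulations into cycles of constant weight, allowing loops, and split the entries accordingly. Sending each entry to the next one on its cycle gives a permutation $\theta$ with $y_{\theta(k)}=y_k$ and $\beta=\alpha\circ\theta$.

This $\theta$ is a product of transpositions $\omega$ of equal entries. Reindexing by such an $\omega$ fixes the list and exchanges any grouping $\alpha'$ with $\alpha'\circ\omega$, so these two are indifferent. Transitivity proves the claim.

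*Step 3: an ordered group.* Finitely many lists with the same sum have a common splitting: in each coordinate, overlay the corresponding subdivisions of an interval. By (a) and Step 2, comparisons therefore depend only on profiles, and they define a weak order on the profiles with any given total. For total zero, set $0\sim0$. By (b), $[P+R:P'+R]=[P:P']$.

Let $G$ be the subgroup of $F$ of elements with total zero. Each $Z\in G$ is a difference $P-P'$ of profiles with equal totals. Define its sign to be $[P:P']$. This is well defined, since $P-P'=Q-Q'$ implies
$$[P:P']=[P+Q':P'+Q']=[Q+P':Q'+P']=[Q:Q'].$$
If $P\succeq P'$ and $Q\succeq Q'$, then $P+Q\succeq P'+Q\succeq P'+Q'$. So the nonnegative elements are closed under addition. The quotient $\Gamma$ of $G$ by the elements of sign zero is thus a linearly ordered abelian group. Every comparison of partitions is the sign of the difference of their profiles.

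*Step 4: real values.* The group $G$ is generated by the elements
$$d(y)=\langle y\rangle_{in}-\langle y\rangle_{out},\qquad k(y,z)=\langle y\rangle_{out}+\langle z\rangle_{out}-\langle y+z\rangle_{out}\qquad(y,z\in C),$$
because modulo these every profile equals $\langle\text{its total}\rangle_{out}$. Both maps vanish at the origin.

Fix $Z=P-P'\in G$, and take a network with two partitions whose profiles are $P'$ and $P$. Add two new tail–head pairs carrying $y$ and $z$. Make them separate $out$ groups in the first partition and one $out$ group in the second. The nodes and partitions stay fixed as $(y,z)$ ranges over $C^2$, and the difference of profiles is $k(y,z)-Z$. By continuity, $\{k\ge Z\}$ and $\{k\le Z\}$ are closed. One new pair, of type $in$ in the first partition and $out$ in the second, gives the same for $d$.

By Lemma 2 there is a sign-preserving homomorphism $v:G\to\mathbb R$ such that $v\circ d$ and $K=v\circ k$ are continuous. If $\Gamma=\{0\}$, take $v=0$.

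*Step 5: continuous block functions.* Write $\partial f(y,z)=f(y)+f(z)-f(y+z)$. It suffices to find a continuous $\Phi_{out}$ with $\partial\Phi_{out}=K$, and to set $\Phi_{in}=\Phi_{out}+v\circ d$. Both then vanish at $0$, and the homomorphism $\langle y\rangle_\tau\mapsto\Phi_\tau(y)$ agrees with $v$ on the generators of $G$. The existence of $\Phi_{out}$ is a version of de Bruijn's (1951) difference property, which we verify directly.

Since $\mathbb R$ is divisible, $v$ extends to a homomorphism on $F$. Then $f(y)=v(\langle y\rangle_{out})$ satisfies $\partial f=K$. Put $J(a,t)=K((a,0),(t,0))$ and
$$h_1(a)=\int_0^1J(a,t)\,dt-\int_0^aJ(1,t)\,dt.$$
This function is continuous. Expanding $J$ in terms of $f$ gives
$$J(a,t)+J(b,t)-J(a+b,t)=J(a,b)+J(a,t)-J(a,b+t),$$
$$J(a,t)-J(a,t+1)=J(1,t)-J(1,t+a).$$
Hence
$$\partial h_1(a,b)=J(a,b)+\int_0^b[J(a,t)-J(a,t+1)]\,dt-\int_0^b[J(1,t)-J(1,t+a)]\,dt=J(a,b).$$
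So $f(a,0)-h_1(a)$ is additive. In the same way, $f(0,b)-h_2(b)$ is additive for some continuous $h_2$. The continuous function
$$\Phi_{out}(a,b)=h_1(a)+h_2(b)-K((a,0),(0,b))$$
differs from $f$ by an additive function, so $\partial\Phi_{out}=K$. ∎

**Proof of Theorem 3.** (i) Suppose $\Phi_\tau$ is given by (4). It is finite, positively homogeneous and subadditive, which gives refinement. The function $\varphi(t)=\Phi_\tau(t,1-t)$ is finite, convex and lower semicontinuous on $[0,1]$, hence continuous. So $\Phi_\tau$ is continuous on $C$, and Theorem 4 gives the other axioms.

Conversely, take the block score supplied by Theorem 4. By Step 1 of its proof, cuts exist with any nonzero totals and any types. Refinement therefore makes $\Phi_\tau$ subadditive, and additive along each ray. Being continuous, it is positively homogeneous and convex.

We recover the penalty by convex conjugation, as is done for variational preferences by Maccheroni, Marinacci and Rustichini (2006). With $\varphi$ as above, set
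$$\kappa_\tau(p)=\max_{0\le t\le1}\big[t\log p+(1-t)\log(1-p)-\varphi(t)\big].$$
Then $t\mapsto t\log p+(1-t)\log(1-p)-\kappa_\tau(p)$ is the highest affine minorant of $\varphi$ with slope $\log(p/(1-p))$. These slopes cover $\mathbb R$, and $\varphi$ is the supremum of its affine minorants. This proves (4) when $a+b=1$, and homogeneity gives the rest.

Taking $t=p$ shows that $\kappa_\tau\ge-\log2-\max\varphi$. Adding one constant to both penalties makes them nonnegative and does not change the ordering.

(ii) The profile likelihood ordering is nontrivial and is covered by (i). It satisfies symmetry because $\Phi=\Lambda$ solves
$$\Phi(a,b)+\Phi(a',b')-\Phi(a+a',b+b')=\Phi(a,a')+\Phi(b,b')-\Phi(a+b,a'+b').\tag{10}$$

Conversely, assume the axioms, and take $\Phi_{in},\Phi_{out}$ from (i). For positive $a,b,a',b'$, consider the list $(a,b),(a',b'),(a,a'),(b,b')$. Let $\pi,\pi',\pi''$ realize the groupings $12|34$, $1|2|34$ and $12|3|4$, with the uncut groups keeping their types. Symmetry gives $\pi'\sim\pi''$ whichever type the first entry has in $\pi'$. Hence $\Phi_{in}=\Phi_{out}=:\Phi$, and (10) holds. By continuity both statements extend to nonnegative arguments.

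Subtracting a linear function from $\Phi$ changes neither the ordering nor (10). By homogeneity we may thus assume that $\Phi$ vanishes on both axes. Setting $b'=0$ in (10) gives
$$\Phi(a+b,a')+\Phi(a,b)=\Phi(a+a',b)+\Phi(a,a').$$
With $a'=r$, $b=t$ and $a=1-r-t$, this is (5) for $h(t)=\Phi(1-t,t)$. Therefore $\Phi=\lambda\Lambda$ for a constant $\lambda$. Convexity gives $\lambda\ge0$, and nontriviality gives $\lambda>0$. ∎

**Proof of Corollary 2.** Binomial orderings with fixed probabilities satisfy the four axioms. Conversely, the axioms imply block independence, so Theorem 4 gives a block score. By Lemma 1(i), every type-preserving cut is a matter of indifference. Hence $\Phi_{in}$ and $\Phi_{out}$ are additive and, being continuous, linear. Up to a term not involving $\pi$, the score is
$$\sum_{e\in In(\pi)}(\Phi_{in}-\Phi_{out})(a_e,b_e).$$
By monotonicity, the coefficient of $a_e$ is positive and that of $b_e$ is negative. So the score is a positive multiple of (1). ∎
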